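\documentclass[11pt,oneside,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\lsr}{\check\rho}

\title[Convergence exponent for the lower spectral radius]{The worst-case convergence exponent for the lower spectral radius of nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a priori error bounds for the lower spectral radius of a finite family of nonnegative $d\times d$ matrices, $d\ge2$, without zero products. We prove that the $n$-th root of the smallest norm of a product of degree $n$ approximates it with relative error $O((\log n/n)^{1/(d-1)})$. No irreducibility, primitivity or spectral gap is required. The bound is explicit, and depends only on $d$ and on the ratio between the norm of the family and its smallest positive entry. It follows that adding $\eps$ to all entries causes an error $O((\log T/T)^{1/(d-1)})$, where $T=\log(1/\eps)$.

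In both estimates the exponent $1/(d-1)$ is optimal in every dimension, in the worst case over families with a bounded ratio. The families showing this depend on $n$ or $\eps$ when $d\ge3$. We also construct a fixed family in each dimension $2h$ whose regularization error is at least of order $T^{-1/h}$. Thus the first-order expansion in $\eps$ asked about by Guglielmi and Maiale fails in general, already for two $2\times2$ matrices.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The joint spectral radius (JSR) and the lower spectral radius (LSR) measure the fastest and the slowest exponential growth of the products generated by a family of matrices $\cF$. The LSR, introduced in \cite{Gur95}, is the quantity
\begin{equation}\label{eq:lsr}
\lsr(\cF)=\lim_{n\to\infty}\nu_n(\cF)=\inf_{n\ge1}\nu_n(\cF),\qquad \nu_n(\cF):=\min_{P\in\Sigma_n(\cF)}\|P\|^{1/n},
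\end{equation}
where $\Sigma_n(\cF)$ is the set of products of degree $n$. Every product gives an upper bound, and the difficulty is to know how far this bound is from the limit. For the JSR, Gripenberg's algorithm \cite{Gri96} produces converging bounds on both sides. For the LSR of general integer matrices no such algorithm exists \cite{TB97}.

Many applications, notably in combinatorics and number theory, involve nonnegative matrices. Here lower bounds can be obtained from conic programming \cite{PJB10} and from antinorms \cite{GP13,GZ20}. Their convergence theory needs additional hypotheses, such as an invariant pair of embedded cones or a condition on the secondary eigenvectors of all products. The Gripenberg-like algorithm of Guglielmi and Maiale \cite{GM24} relies on a condition of the latter kind. Some hypothesis is necessary for it: the pair
\begin{equation}\label{eq:pair}
\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\qquad \begin{pmatrix}0&2\\2&0\end{pmatrix}
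\end{equation}
has LSR equal to $1$, but its eigenvector $(0,1)^T$ prevents any positive antinorm from certifying more than $1/2$. See \cite{Mai26} for similar obstructions in continuous time.

To treat an arbitrary nonnegative family, Guglielmi and Maiale replace it with a positive family $\cF_\eps$ at distance of order $\eps$. On the basis of their experiments they ask whether $\lsr(\cF_\eps)=\lsr(\cF)+C\eps+O(\eps^2)$ \cite[Sections 3.3 and 7.3]{GM24}. Some estimate of this error is needed to turn a lower bound for $\cF_\eps$ into one for $\cF$. We are thus led to two questions: how long must the products be, and how small must $\eps$ be, to guarantee a given accuracy?

\subsection{Main results of the article}

We answer both questions, in the worst case and up to a logarithmic factor. Let $\cF$ be a finite family of nonnegative $d\times d$ matrices, with $d\ge2$ and $\lsr(\cF)>0$. Let $\|\cdot\|$ be the maximum row sum norm, and let $\kappa$ be one plus the logarithm of the ratio between $\max_{A\in\cF}\|A\|$ and the smallest positive entry.

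\begin{enumerate}[label=(\roman*)]
\item \emph{Error of the Gelfand formula} (Theorem~\ref{thm:main}). With an absolute constant $C$, for all $n\ge2$,
\[
0\le\log\frac{\nu_n(\cF)}{\lsr(\cF)}\le C d^4\kappa\Bigl(\frac{\log n}{n}\Bigr)^{1/(d-1)}.
\]
\item \emph{Error of regularization} (Theorem~\ref{thm:pert}). A perturbation of relative size $e^{-T}$ that keeps the matrices nonnegative changes $\log\lsr$ by $O((\log T/T)^{1/(d-1)})$ as $T\to\infty$. The constant depends only on $d$ and $\kappa$.
\item \emph{Optimality} (Theorem~\ref{thm:sharp}). For every $d\ge2$, errors of order $n^{-1/(d-1)}$ in (i) and $T^{-1/(d-1)}$ in (ii) occur among families with $\kappa\le7+2\log d$. For $d\ge3$ these families depend on $n$ or $T$. Using spectral radii instead of norms does not improve the exponent.
\item \emph{Fixed families} (Theorem~\ref{thm:fixed}). In each dimension $2h$ there is one family whose errors are at least of order $n^{-1/h}$ and $T^{-1/h}$ for all large $n$ and $T$. For $h=1$ it is the pair \eqref{eq:pair}, so the question of \cite{GM24} has a negative answer for general nonnegative families.
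\end{enumerate}
Result (i) gives two-sided bounds of relative accuracy $\delta$ for every finite nonnegative family, at a cost polynomial in $1/\delta$ when $d$ is fixed (Corollary~\ref{cor:alg}).

The earlier quantitative results known to us concern restricted classes. For families with an invariant pair of embedded cones, products of degree $n$ give bounds with error $O(1/n)$ \cite{PJB10}, and the LSR is continuous \cite{Jun12}. It is locally Lipschitz on $1$-dominated sets of invertible matrices \cite{BM15}. For max-plus matrices, Daviaud, Guillon and Merlet \cite{DGM17} deduced from the work of Colcombet and Daviaud \cite{CD13} that the analogue of the LSR can be approximated in exponential space. Mere computability for nonnegative matrices can be derived by applying their result to long blocks, and we do not claim it as new. Our contribution is the rate and its optimality. The dependence of the exponent on $d$ has no counterpart for the JSR of a finite nonnegative family, where norms converge at rate $O(\log n/n)$ \cite{Bui22} and spectral radii faster than any power of $n$ \cite{Mor10}.

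The idea of replacing a long word by a short one with nearly the same normalized weights is present in \cite{CD13}, where it is implemented with factorization forests. We use instead an induction on the number of well separated groups of coordinates, in the spirit of Rackoff's argument for vector addition systems \cite{Rac78}. A theorem of Stromquist and Woodall \cite{SW85} lets us shorten a word with only $O(d)$ cuts, and this is what yields the exact exponent. In the examples, differences of coordinates serve as counters, as is customary for max-plus automata (see \cite{DGM17}).

\subsection{Outline of the article}

Section~\ref{sec:prelim} fixes the notation and recalls two classical results. In Section~\ref{sec:main} we prove (i) and (ii). Section~\ref{sec:alg} describes the resulting algorithm. Section~\ref{sec:examples} contains the examples for (iii) and (iv), and Section~\ref{sec:conclusion} lists what remains open.

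\section{Lower spectral radius of nonnegative families}\label{sec:prelim}

Throughout, $d\ge2$ and $\cF$ is a finite family of nonnegative $d\times d$ matrices, not all zero. We write $\one$ for the vector of ones and $J=\one\one^T$. Inequalities are entrywise, and so are exponentials and logarithms of vectors. We use the maximum norm on vectors and the induced norm on matrices, so that $\|P\|=\|P\one\|$ for $P\ge0$. With $\mu$ the smallest positive entry occurring in $\cF$, we set
\[
\|\cF\|:=\max_{A\in\cF}\|A\|,\qquad \kappa:=1+\log\frac{\|\cF\|}{\mu}\ge1,\qquad \cF_\eps:=\{A+\eps J: A\in\cF\}.
\]
The LSR is monotone in the entries. Hence perturbing in fixed positive directions other than $J$, as in \cite{GM24}, gives errors between those for two constant multiples of $\eps$.

A \emph{word} is a finite sequence $X_1,\dots,X_n$ of elements of $\cF$. Its product is $X_n\cdots X_1$, and the empty word has product $I$. Recall that $\lsr(\cF)\le\rho(P)^{1/n}\le\|P\|^{1/n}$ for $P\in\Sigma_n(\cF)$.

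\begin{lemma}[Zero products]\label{lem:zero}
Either some product of degree at most $2^d$ vanishes, or $\|P\|\ge\mu^n$ for all $n$ and all $P\in\Sigma_n(\cF)$. In particular, $\lsr(\cF)>0$ if and only if no product vanishes.
\end{lemma}

\begin{proof}
A nonzero product of degree $n$ has an entry at least $\mu^n$. For $u\ge0$, the support of $Au$ is determined by $A$ and the support of $u$. Hence, along a shortest word with zero product, the supports of the vectors $X_t\cdots X_1\one$ are distinct.
\end{proof}

We use the following two results.

\begin{theorem}[Stromquist and Woodall \cite{SW85}]\label{thm:sw}
Given $k$ nonatomic probability measures on a compact interval and $\sigma\in[0,1]$, there is a union of at most $k$ intervals that has measure $\sigma$ for each of them.
\end{theorem}

\begin{theorem}[Elsner \cite{Els85}]\label{thm:elsner}
For $d\times d$ matrices $P$ and $P'$, every eigenvalue of $P'$ lies within $(\|P\|_2+\|P'\|_2)^{1-1/d}\|P-P'\|_2^{1/d}$ of an eigenvalue of $P$.
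\end{theorem}

\section{An error bound for the LSR}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cF$ be a finite family of nonnegative $d\times d$ matrices with $d\ge2$ and $\lsr(\cF)>0$. Then, with $C=14000$, for all $n\ge2$,
\[
\nu_n(\cF)\,\exp\Bigl(-Cd^4\kappa\Bigl(\frac{\log n}{n}\Bigr)^{1/(d-1)}\Bigr)\le\lsr(\cF)\le\nu_n(\cF).
\]
\end{theorem}

We have not tried to optimize $Cd^4$. The theorem will follow from the fact that every product can be shortened in any given proportion without losing much of its growth rate.

\begin{proposition}[Shortening]\label{prop:short}
Suppose $\|\cF\|=1$ and $\lsr(\cF)>0$. Let $N\ge3$, $P\in\Sigma_N(\cF)$ and $\sigma\in[0,1]$. There is a word of length at most $\sigma N+E$ whose product $B$ satisfies $\|B\|\le e^{\kappa E}\|P\|^\sigma$, where
\[
E=500\,d^3N\Bigl(\frac{\log N}{N}\Bigr)^{1/(d-1)}.
\]
\end{proposition}

\subsection{Basic methodology}

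Assume the hypotheses of Proposition~\ref{prop:short}, write $P=X_N\cdots X_1$, and put
\[
u_0=\one,\qquad u_\tau=X_\tau u_{\tau-1},\qquad x_\tau=\log u_\tau.
\]
All time intervals below are intervals of integers in $[0,N]$. A coordinate $j$ is \emph{active} at time $\tau$ if $u_\tau(j)>0$. If $j$ is active at time $\tau\ge1$, choose as its \emph{parent} $p_\tau(j)$ an index that maximizes $u_{\tau-1}(i)$ among those with $X_\tau(j,i)>0$. Row sums are at most $1$ and positive entries are at least $e^{-\kappa}$. Therefore the parent is active and
\begin{equation}\label{eq:parent}
x_{\tau-1}(p_\tau(j))-\kappa\le x_\tau(j)\le x_{\tau-1}(p_\tau(j)).
\end{equation}
Iterating the parent map gives the \emph{ancestors} of $j$.

A \emph{labeling} is a map $\pi:\{1,\dots,d\}\to\{0,\dots,r\}$ that takes each of the values $1,\dots,r$. For $c\ge1$, the set $\pi^{-1}(c)$ is its $c$-th \emph{layer}. A matrix $B\ge0$ \emph{leads from $\pi$ to $\pi'$} if
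\[
B(j,i)>0\implies\pi'(j)\ge\pi(i).
\]
We then denote by $B^{[c]}$ its submatrix with rows $\pi'^{-1}(c)$ and columns $\pi^{-1}(c)$. If moreover $B'$ leads from $\pi'$ to $\pi''$, then $B'B$ leads from $\pi$ to $\pi''$ and
\begin{equation}\label{eq:blocks}
(B'B)^{[c]}=B'^{[c]}B^{[c]}.
\end{equation}

\begin{definition}
An \textbf{$r$-layering} of $[s,t]$ is a sequence of labelings $\pi_s,\dots,\pi_t$ with $r$ layers such that:
\begin{enumerate}[label=(\arabic*)]
\item $\pi_\tau(j)\ge1$ exactly when $j$ is active at time $\tau$;
\item $X_\tau$ leads from $\pi_{\tau-1}$ to $\pi_\tau$, for $s<\tau\le t$;
\item $\pi_\tau(j)=\pi_{\tau-1}(p_\tau(j))$ for every active $j$ and $s<\tau\le t$.
\end{enumerate}
We write $x_\tau^{[c]}$ for the restriction of $x_\tau$ to the $c$-th layer of $\pi_\tau$.
\end{definition}

\begin{definition}
Let $\sigma\in[0,1]$ and $E\ge0$. A \textbf{$\sigma$-model of cost $E$} of an $r$-layered interval $[s,t]$ is a word of length at most $\sigma(t-s)+E$ whose product $B$ leads from $\pi_s$ to $\pi_t$ and satisfies
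\begin{equation}\label{eq:model}
B^{[c]}\exp\bigl(\sigma x_s^{[c]}\bigr)\le e^{\kappa E}\exp\bigl(\sigma x_t^{[c]}\bigr),\qquad c=1,\dots,r.
\end{equation}
We say that the layered interval \textbf{has cost at most $E$} if it has a $\sigma$-model of cost $E$ for every $\sigma\in[0,1]$.
\end{definition}

A model of cost $E$ is also a model of any larger cost. Note that \eqref{eq:model} says nothing about the entries that connect different layers.

\begin{lemma}[Elementary models]\label{lem:elem}
Let $[s,t]$ be a layered interval.
\begin{enumerate}[label=(\alph*)]
\item Concatenating $\sigma$-models of adjacent subintervals gives a $\sigma$-model of their union, and the costs add.
\item The word $X_{s+1},\dots,X_t$ is a $\sigma$-model of cost $(1-\sigma)(t-s)$.
\item There is a $0$-model of cost $(d+1)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:blocks}. For (b), row sums are at most $1$, so H\"older's inequality gives
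\[
\sum_iB(j,i)u_s(i)^\sigma\le\Bigl(\sum_iB(j,i)u_s(i)\Bigr)^\sigma\le u_t(j)^\sigma,
\]
where $i$ ranges over the layer with the same label as $j$. For (c), regard $\pi_s,\dots,\pi_t$ as a walk with edges $X_\tau$ and erase its loops. Fewer than $(d+1)^d$ edges remain. Their product leads from $\pi_s$ to $\pi_t$ and satisfies $B^{[c]}\one\le\one$.
\end{proof}

Given a layering and $G>0$, call a time $\tau$ \emph{$G$-narrow} if, within each layer, the entries of $x_\tau$ differ by at most $\kappa G$. Otherwise call it \emph{$G$-wide}. A subinterval $[a,b]$ is a \emph{$G$-excursion} if all times strictly between $a$ and $b$ are $G$-wide. At narrow times the word can be cut cheaply, while near wide times an additional layer appears.

\subsection{Proof of the main result}

The proof combines three lemmas.

\begin{lemma}[Sampling]\label{lem:sample}
Let $[s,t]$ be $r$-layered with $r\le d-1$, and let $\alpha,\beta\ge0$. If every $G$-excursion $[a,b]$ in it has cost at most $\alpha(b-a)+\beta$, then $[s,t]$ has cost at most
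\[
\alpha(t-s)+6d\bigl(\beta+G+(d+1)^d\bigr).
\]
\end{lemma}

\begin{proof}
Let $t_0<\dots<t_m$ be the $G$-narrow times. If there are fewer than two, then $[s,t]$ consists of at most two excursions and we are done. Otherwise $[s,t_0]$, $[t_m,t]$ and all the $[t_{i-1},t_i]$ are excursions. Fix $\sigma$. We construct a $\sigma$-model of $[t_0,t_m]$.

Let $\xi_\tau\in\R^r$ have components $\xi_\tau(c)=\max x_\tau^{[c]}$. By \eqref{eq:parent} these are nonincreasing in $\tau$. So the vectors
\[
w_i=(t_i-t_{i-1},\ \xi_{t_{i-1}}-\xi_{t_i})\in\R^{r+1}
\]
are nonnegative. The components of the function equal to $w_i$ on $(i-1,i]$ are the densities of $r+1\le d$ measures on $[0,m]$. Apply Theorem~\ref{thm:sw} to the nonzero ones, after normalization. We obtain a union $\Omega$ of at most $d$ intervals such that the weights $\sigma_i=|\Omega\cap(i-1,i]|$ satisfy
\begin{equation}\label{eq:balance}
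\sum_i\sigma_iw_i=\sigma\sum_iw_i.
\end{equation}

At most $2d$ of the intervals $(i-1,i]$ contain an endpoint of $\Omega$. The other indices form at most $2d+1$ runs, on each of which the weight is constantly $0$ or constantly $1$. Thus $[t_0,t_m]$ is divided into at most $4d+1$ intervals $I=[a,b]$ with narrow endpoints and weights $\sigma_I$. Each is an excursion or has $\sigma_I\in\{0,1\}$. By the hypothesis and Lemma~\ref{lem:elem}, each has a $\sigma_I$-model of cost
\[
E_I=\alpha(b-a)+\beta+(d+1)^d.
\]
Let $B_I$ be its product. Since $a$ is narrow, \eqref{eq:model} implies
\[
\bigl\|B_I^{[c]}\bigr\|\le\exp\bigl(\sigma_I(\xi_b(c)-\xi_a(c))+\kappa(E_I+G)\bigr).
\]

Concatenate these models in order, and call the product $B$. It leads from $\pi_{t_0}$ to $\pi_{t_m}$. By \eqref{eq:balance} the length is at most $\sigma(t_m-t_0)+\sum_IE_I$, and
\[
\bigl\|B^{[c]}\bigr\|\le\exp\Bigl(\sigma(\xi_{t_m}(c)-\xi_{t_0}(c))+\kappa\sum_I(E_I+G)\Bigr).
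\]
Since $t_m$ is narrow, this is a $\sigma$-model of $[t_0,t_m]$ of cost $G+\sum_I(E_I+G)$. We add $\sigma$-models of $[s,t_0]$ and $[t_m,t]$ and conclude using $4d+3\le6d$.
\end{proof}

\begin{lemma}[Splitting a layer]\label{lem:split}
Let $r\le d-2$, let $\alpha,\beta\ge0$, and let $L\ge1$ be an integer. Suppose that every $(r+1)$-layered interval of length $\ell$ has cost at most $\alpha\ell+\beta$. Then every $dL$-excursion of length $\ell$ in an $r$-layered interval has cost at most
\[
\Bigl(\alpha+\frac{\beta+1}{L}\Bigr)\ell+\beta+2.
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge1$. The last step of the excursion has cost at most $1$. Divide the rest into at most $\ell/L+1$ pieces $[a,b]$ with $1\le b-a\le L$. Each piece ends at a $dL$-wide time. It suffices to show that it has cost at most $\alpha(b-a)+\beta+1$.

Some layer $c$ contains, at time $b$, coordinates $j^\pm$ with $x_b(j^+)-x_b(j^-)>\kappa dL$. By \eqref{eq:parent}, the values of their ancestors at time $a$ differ by more than $\kappa(d-1)L$. Hence, in the closed interval between these values, there are two consecutive values $\theta^-<\theta^+$ of $x_a^{[c]}$ with $\theta^+-\theta^->\kappa L$.

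Call a coordinate of layer $c$ at a time $\tau\in[a,b]$ \emph{upper} if its ancestor at time $a$ has value at least $\theta^+$, and \emph{lower} otherwise. Both classes are nonempty at each time, because they contain the ancestors of $j^\pm$. If $j$ is upper at time $\tau$ and $i$ is lower at time $\tau'$, then
\begin{equation}\label{eq:sep}
x_\tau(j)\ge\theta^+-\kappa L>\theta^-\ge x_{\tau'}(i).
\end{equation}
Suppose that $X_\tau(j,i)>0$, with $i$ upper and $j$ in layer $c$. The parent of $j$ lies in layer $c$ and has value at least $x_{\tau-1}(i)$. By \eqref{eq:sep} it is upper, and so is $j$. Therefore, giving the lower class the label $c$ and the upper class the label $c+1$, and increasing the higher labels by one, we get an $(r+1)$-layering of $[a,b]$.

Take a $\sigma$-model for this layering, with product $B$ and cost $E=\alpha(b-a)+\beta$. It also leads from $\pi_a$ to $\pi_b$ in the original layering. There the only new terms in \eqref{eq:model} have an upper row $j$ and a lower column $i$. By \eqref{eq:sep} and $\|B\|\le1$,
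\[
\sum_{i\text{ lower}}B(j,i)e^{\sigma x_a(i)}\le e^{\sigma x_b(j)}.
\]
Since $e^{\kappa E}+1\le e^{\kappa(E+1)}$, we have a model of cost $E+1$.
\end{proof}

Starting the induction at $r=d$ would give only the exponent $1/d$. The next lemma treats $r=d-1$ directly. In that case a single difference of coordinates has to be kept nonnegative, and this can be arranged by reordering.

\begin{lemma}[One double layer]\label{lem:base}
Every $(d-1)$-layered interval has cost at most $(500d^2)^{d-1}\log N$.
\end{lemma}

\begin{proof}
We first bound the cost of a $1$-excursion. After removing its first and last steps, at cost $2$, we may assume that all its times are $1$-wide. At each of them one layer has two elements $j^\pm$, with $x_\tau(j^+)-x_\tau(j^-)>\kappa$. The other layers are singletons, and all coordinates are active. For consecutive such times, \eqref{eq:parent} gives
\[
x_{\tau-1}(p_\tau(j^+))\ge x_\tau(j^+)>x_\tau(j^-)+\kappa\ge x_{\tau-1}(p_\tau(j^-)).
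\]
So the two parents are distinct and in the same order, and the double layer has the same label $c$ at all times. Also $X_\tau(j^-,p_\tau(j^+))=0$, by the choice of the parent of $j^-$. Splitting the double layer into layers $c$ and $c+1$ therefore gives a $d$-layering $\tilde\pi_\tau$, which consists of permutations.

Let $y_\tau(h)=x_\tau(\tilde\pi_\tau^{-1}(h))$ and $z_\tau=y_{\tau-1}-y_\tau\in[0,\kappa]^d$. With rows and columns indexed by labels, $X_\tau$ is lower triangular, its diagonal is at most $\exp(-z_\tau)$, and all its entries are at most $1$. The linear form $g(y)=y(c+1)-y(c)$ is positive at every $y_\tau$.

Start at the left end, go to the last time with the same permutation, take one step, and repeat. This divides the interval into at most $d!$ single steps and at most $d!$ intervals $[a,b]$ with $\tilde\pi_a=\tilde\pi_b$. Consider one of the latter, with $a<b$. It is a closed walk whose vertices are permutations and whose edges are the steps $\tau$. Decompose it into simple cycles. For a cycle $\Gamma$, let $z(\Gamma)$ be the sum of $z_\tau$ over its $|\Gamma|\le d!$ edges. By Carath\'eodory's theorem for cones, there are cycles $\Gamma_1,\dots,\Gamma_{d+1}$ among these and numbers $\lambda_h\ge0$ with
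\[
\sigma\,(b-a,\ y_a-y_b)=\sum_{h=1}^{d+1}\lambda_h\bigl(|\Gamma_h|,\ z(\Gamma_h)\bigr).
\]
Order them so that those with $g(z(\Gamma_h))\le0$ come first. The polygonal path with increments $-\lambda_hz(\Gamma_h)$ goes from $\sigma y_a$ to $\sigma y_b$. Along it $g$ is first nondecreasing and then nonincreasing, so $g\ge0$ on the whole path.

Now build a closed walk from $\tilde\pi_a$. For $h=1,\dots,d+1$, go to a vertex of $\Gamma_h$ and run around it $\lfloor\lambda_h\rfloor$ times. Then return to $\tilde\pi_a$. Each of the $d+2$ connections needs fewer than $d!$ edges of the original closed walk. With $Q=(2d+4)d!$, the new walk has length $\ell\le\sigma(b-a)+Q$.

Put $\tilde y_0=\sigma y_a$, and obtain $\tilde y_k$ from $\tilde y_{k-1}$ by subtracting the vector $z_\tau$ of the $k$-th edge. The connections, the rounding and an unfinished cycle account for at most $(d+2)d!$, $(d+1)d!$ and $d!$ edges, respectively. So every $\tilde y_k$ is within $\kappa Q$ of the polygonal path, and
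\[
g(\tilde y_k)\ge-2\kappa Q,\qquad \|\tilde y_\ell-\sigma y_b\|\le\kappa Q.
\]
The product $B$ along the new walk is lower triangular in the labels, with $B(h,h)\le\exp(\tilde y_\ell(h)-\tilde y_0(h))$. Summing over the step at which the label changes from $c$ to $c+1$, we also get
\begin{align*}
B(c+1,c)\,e^{\tilde y_0(c)}&\le\sum_{k=1}^{\ell}\exp\bigl(\tilde y_\ell(c+1)-\tilde y_k(c+1)+\tilde y_{k-1}(c)\bigr)\\
&\le\ell\,\exp\bigl(\tilde y_\ell(c+1)+\kappa(2Q+1)\bigr).
\end{align*}
Thus the walk is a $\sigma$-model of $[a,b]$, for the original layering, of cost
\[
3Q+1+\log(\ell+1)\le4Q+1+\log N.
\]

It follows that every $1$-excursion has cost at most $2+d!\,(4Q+2+\log N)$. By Lemma~\ref{lem:sample} with $\alpha=0$, the whole interval has cost at most
\[
6d\bigl(3+d!\,(4Q+2+\log N)+(d+1)^d\bigr)\le114\,d^2(d!)^2\log N.
\]
Here we used $\log N\ge1$, $Q\le4d\cdot d!$ and $3+(d+1)^d\le2d(d!)^2$. The claim follows from $d\le2^{d-1}$ and $d!\le d^{d-1}$.
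\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $k=(N/\log N)^{1/(d-1)}/(500d^2)$, so that $E=dN/k$. If $k<1$, then $E\ge N$ and $B=P$ works. Suppose $k\ge1$. We claim that, for $1\le r\le d-1$, every $r$-layered interval of length $\ell$ has cost at most
\[
\frac{d-1-r}{k}\,\ell+\beta_r,\qquad\beta_r:=(500d^2)^{d-r}k^{d-1-r}\log N.
\]
For $r=d-1$ this is Lemma~\ref{lem:base}. To pass from $r+1$ to $r$, apply Lemma~\ref{lem:split} with $L=\lceil k(\beta_{r+1}+1)\rceil\le2k\beta_{r+1}$, and then Lemma~\ref{lem:sample} with $G=dL$. The coefficient of $\ell$ grows by at most $1/k$. Since $\beta_{r+1}\ge(d+1)^d$, the constant term becomes
\[
6d\bigl(\beta_{r+1}+2+dL+(d+1)^d\bigr)\le24d^2k\,\beta_{r+1}\le\beta_r.
\]
This proves the claim.

No $u_\tau$ vanishes, so labeling all active coordinates by $1$ gives a $1$-layering of $[0,N]$. We have $\beta_1=N/k$, hence its cost is at most $(d-1)N/k\le E$. Let $B$ be the product of a $\sigma$-model. All coordinates are active at time $0$, so the rows of $B$ that are inactive at time $N$ vanish. For the other rows, \eqref{eq:model} with $x_0=0$ bounds the row sum by $e^{\kappa E}\|u_N\|^\sigma=e^{\kappa E}\|P\|^\sigma$.
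\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\|\cF\|=1$. Then $\gamma_n:=\log\nu_n(\cF)\in[-\kappa,0]$ by Lemma~\ref{lem:zero}. Let $E$ be as in Proposition~\ref{prop:short} with $N=2n$. If $E\le n$, apply the proposition to a product of degree $2n$ of minimal norm, with $\sigma=(n-E)/(2n)$. The resulting word has length at most $n$, and completing it to length $n$ does not increase the norm. Hence
\[
n\gamma_n\le\kappa E+(n-E)\gamma_{2n}\le n\gamma_{2n}+2\kappa E.
\]
The inequality between the outer terms is trivial if $E>n$. In both cases,
\[
\gamma_n-\gamma_{2n}\le2000\,d^3\kappa\Bigl(\frac{\log2n}{2n}\Bigr)^{1/(d-1)}.
\]
Sum this over $n,2n,4n,\dots$. For $n\ge2$ and $i\ge1$,
\[
\frac{\log(2^in)}{2^in}\le\frac{i+1}{2^i}\,\frac{\log n}{n}\le2\Bigl(\frac34\Bigr)^i\frac{\log n}{n},
\]
and $\sum_{i\ge1}(2(3/4)^i)^{1/(d-1)}\le2(d-1)/\log(4/3)\le7d$. Since $\gamma_{2^in}\to\log\lsr(\cF)$, the lower bound follows. The upper bound is part of \eqref{eq:lsr}.
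\end{proof}

\subsection{Continuity of the LSR and regularization}

\begin{theorem}\label{thm:pert}
Let $\cF$ and $C$ be as in Theorem~\ref{thm:main}, and let $T\ge4\kappa$. If $\cG$ is a finite family of nonnegative matrices within Hausdorff distance $e^{-T}\|\cF\|$ of $\cF$, then
\[
1-e^{\kappa-T}\le\frac{\lsr(\cG)}{\lsr(\cF)}\le e^{\omega},\qquad\omega:=4Cd^4\kappa\Bigl(\frac{\kappa\log T}{T}\Bigr)^{1/(d-1)}.
\]
\end{theorem}

\begin{proof}
Let $\|\cF\|=1$ and $\eps=e^{-T}$. Every $A'\in\cG$ is nonnegative and within $\eps$ of some $A\in\cF$, so $A'\ge(1-\eps/\mu)A$. This gives the lower bound.

Put $n=\lfloor T/(2\kappa)\rfloor$, so that $n\ge2$ and $T/(3\kappa)\le n\le T$. Take $P\in\Sigma_n(\cF)$ of minimal norm, and replace each factor with an element of $\cG$ within $\eps$ of it. The new product $P'$ satisfies
\[
\|P'-P\|\le(1+\eps)^n-1\le2n\eps\le e^{-\kappa n}\le\|P\|.
\]
Hence $\lsr(\cG)\le2^{1/n}\nu_n(\cF)$. By Theorem~\ref{thm:main},
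\[
\log\frac{\lsr(\cG)}{\lsr(\cF)}\le(Cd^4\kappa+1)\Bigl(\frac{\log n}{n}\Bigr)^{1/(d-1)}\le\omega.\qedhere
\]
\end{proof}

\begin{remark}
Let $d\eps=e^{-T}\|\cF\|$ with $T\ge4\kappa$. If a method for positive matrices, such as those of \cite{PJB10,GM24}, returns $t\le\lsr(\cF_\eps)\le s$, then $te^{-\omega}\le\lsr(\cF)\le s$. For fixed $d$ and $\kappa$, it suffices to take $T$ of order $\delta^{-(d-1)}\log(1/\delta)$ to have $\omega\le\delta$. By Theorem~\ref{thm:sharp} below, the order $\delta^{-(d-1)}$ is necessary in the worst case.
\end{remark}

\section{Algorithm}\label{sec:alg}

Theorem~\ref{thm:main} fixes the depth of the search in advance. The number of products kept at each depth can be reduced by merging those with nearly equal row sums. Let $\cF$ have $m$ elements, rescale so that $\|\cF\|=1$, and fix $\delta\in(0,1]$.

\begin{enumerate}[label=(\arabic*)]
\item Set $Y=(2Cd^4\kappa/\delta)^{d-1}$, $n=\lceil2Y\log Y\rceil$, $\vartheta=1+\delta/2$ and $V_0=\{\one\}$.
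\item For $t=1,\dots,n$, form all vectors $Av$ with $A\in\cF$ and $v\in V_{t-1}$. Round each positive coordinate up to an integer power of $\vartheta$, and let $V_t$ be the resulting set.
\item Return $H=\min_{v\in V_n}\|v\|^{1/n}$.
\end{enumerate}

\begin{corollary}\label{cor:alg}
For every finite nonnegative family with $d\ge2$ and $\|\cF\|=1$, the output satisfies $e^{-\delta}H\le\lsr(\cF)\le H$. The number of matrix--vector products is at most
\[
mn\,(2+3\kappa n/\delta)^d=m\,(d\kappa/\delta)^{O(d^2)}.
\]
\end{corollary}

\begin{proof}
Along any word, the rounded vector $v_t$ and the exact vector $u_t$ satisfy $u_t\le v_t\le\vartheta^tu_t$. So $\nu_n(\cF)\le H\le e^{\delta/2}\nu_n(\cF)$. If $\lsr(\cF)=0$, then $H=0$ by Lemma~\ref{lem:zero}, because $n\ge2^d$. Otherwise $n\le Y^2$ gives $\log n/n\le1/Y$, and the error term in Theorem~\ref{thm:main} is at most $\delta/2$. Finally, the positive coordinates of $v_t$ lie in $[e^{-\kappa n},1]$ and $\log\vartheta\ge\delta/3$. Hence each coordinate takes at most $2+3\kappa n/\delta$ values.
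\end{proof}

This is a worst-case guarantee. Its constants are far too large for it to compete with the antinorm methods on families where those converge.

\section{Critical examples}\label{sec:examples}

In this section we bound the regularization error from below. The following lemma transfers such bounds to the spectral radii of short products, and hence to their norms.

\begin{lemma}\label{lem:transfer}
Suppose $\lsr(\cF)=1$ and $\|\cF\|\le b$. There is $C'\ge1$, depending only on $d$ and $b$, such that for all $1\le k\le n$ and $P\in\Sigma_k(\cF)$,
\[
\log\rho(P)^{1/k}\ge\log\lsr(\cF_\eps)-e^{-n},\qquad\text{where }\eps=e^{-C'n}.
\]
\end{lemma}

\begin{proof}
Let $P'$ be the corresponding product in $\cF_\eps$. Both products have norm at most $(b+d)^n$, and $\|P'-P\|\le nd\eps(b+d)^n$. For $C'$ large, Theorem~\ref{thm:elsner} gives $\rho(P')\le\rho(P)+e^{-n}\le(1+e^{-n})\rho(P)$, since $\rho(P)\ge1$. Now use $\lsr(\cF_\eps)\le\rho(P')^{1/k}$.
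\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
For every $d\ge2$ there are a constant $c_d>0$ and families $\cF^\eta$, $0<\eta\le1$, of at most $4d-5$ nonnegative $d\times d$ matrices, with
\[
\lsr(\cF^\eta)=1,\qquad\|\cF^\eta\|\le e^3d^2,\qquad\kappa\le7+2\log d,
\]
that have the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $T\ge1$, $\eps=e^{-T}$ and $\eta=T^{-1/(d-1)}$, then $\log\lsr(\cF^\eta_\eps)\ge c_d\,T^{-1/(d-1)}$.
\item For every sufficiently large $n$ there is $\eta$ such that $\log\rho(P)^{1/k}\ge c_d\,n^{-1/(d-1)}$ for all $1\le k\le n$ and $P\in\Sigma_k(\cF^\eta)$.
\end{enumerate}
\end{theorem}

The construction has $D=d-1$ levels, and is best read in logarithmic coordinates. An oscillation of amplitude $\tau$ at level $j\ge2$ leaves behind a gap $\eta\tau$. This gap must either be closed by increasing coordinates, or be worn down by oscillations of level $j-1$ that fit inside it. Each oscillation at level $1$ costs a constant factor. The perturbation limits the amplitude at level $D$ to about $T$, and thereby the amplitude at level $1$ to about $\eta^{D-1}T$.

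Index the coordinates by $0,\dots,D$, with unit vectors $\mathbf e_0,\dots,\mathbf e_D$. A vector $y$ is \emph{sorted} if $y_0\le\dots\le y_D$, and we write $R_j(y)=y_j-y_0$. Each \emph{level} $j\in\{1,\dots,D\}$ has two \emph{phases}, $j^+$ and $j^-$. To each phase we assign an ordering of the coordinates:
\begin{align*}
1^+&:(0,1,2,\dots,D),& j^+&:(j,\ 0,1,\dots,j-1,\ j+1,\dots,D),\\
1^-&:(1,0,2,\dots,D),& j^-&:(j,\ j-1,\dots,1,0,\ j+1,\dots,D),
\end{align*}
where $j\ge2$ on the right. For a phase $q$, let $\Pi_q$ be the permutation matrix that places $y_0,\dots,y_D$ in the coordinates listed, in that order. Let $v^q$ be the vector with coordinate sum zero that differs by a multiple of $\one$ from
\[
\mathbf e_1+\dots+\mathbf e_j+\eta\,\mathbf e_j-\eta\,\mathbf e_{j+1}\quad(q=j^+),\qquad-(\mathbf e_1+\dots+\mathbf e_j)\quad(q=j^-).
\]
Here the term $\eta\,\mathbf e_j$ is omitted if $j=1$, and the term $\eta\,\mathbf e_{j+1}$ is omitted if $j=D$. The entries of $v^q$ differ by at most $3$, so $\|v^q\|\le3$.

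Let $M_j$ be the matrix with $M_j(c,c')=1$ if $c'\le\max\{c,j-1\}$, and zero otherwise. Thus $M:=M_1$ is the lower triangular matrix of ones. The family $\cF^\eta$ consists of
\begin{align*}
A_q&=\Pi_q\,M\operatorname{diag}(\exp v^q)\,M\,\Pi_q^T&&\text{for every phase }q,\\
S_j&=e\,\Pi_{j^-}M\,\Pi_{j^+}^T&&\text{for }1\le j\le D,\\
S_j'&=e\,\Pi_{(j-1)^+}M_j\,\Pi_{j^-}^T&&\text{for }2\le j\le D.
\end{align*}
All positive entries lie in $[e^{-3},de^3]$, which gives the stated bounds on $\|\cF^\eta\|$ and $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Lemmas~\ref{lem:up} and~\ref{lem:low} below give $\lsr(\cF^\eta)=1$ and (i). Part (ii) follows from (i) with $T=C'n$ and Lemma~\ref{lem:transfer}, after decreasing $c_d$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:up}
For $0<\eta\le1$ we have $\lsr(\cF^\eta)\le1$.
\end{lemma}

\begin{proof}
Write $x\leadsto x'$ if, for every $\gamma>0$ and all large $\Lambda$, the product $B$ of some word satisfies $B\exp(\Lambda x)\le e^{\gamma\Lambda}\exp(\Lambda x')$. This relation is transitive, and the set of $x'$ with $x\leadsto x'$ is closed. For sorted $y$ and $\tau\ge0$ we have:
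\begin{enumerate}[label=(\alph*)]
\item $\Pi_qy\leadsto\Pi_q(y+\tau v^q)$, if $y+\tau v^q$ is sorted;
\item $\Pi_{j^+}y\leadsto\Pi_{j^-}y$;
\item $\Pi_{j^-}y\leadsto\Pi_{(j-1)^+}y$, if $j\ge2$ and $R_{j-1}(y)=0$.
\end{enumerate}
For (b) and (c), use $S_j$ and $S_j'$. For (a), let $m=\lfloor\Lambda\tau\rfloor$. The vectors $\Lambda y+tv^q$ are sorted for $0\le t\le m$. Each coordinate of $(M\operatorname{diag}(\exp v^q)M)^m\exp(\Lambda y)$ is a sum over at most $(2m+2)^d$ nondecreasing sequences of indices. By induction on $m$, each term is at most the corresponding coordinate of $\exp(\Lambda y+mv^q)$. Thus $B=A_q^m$ works.

Note that if $y$ is sorted and $R_j(y)=0$, then $\Pi_qy=y$ for all phases of level at most $j$. We prove the following by induction on $j$. \emph{Let $y$ be sorted with $R_j(y)=0$, let $\tau\ge0$, and assume $R_{j+1}(y)\ge3\tau$ if $j<D$. Then $y\leadsto y'$, where $y'$ has the same coordinate sum and the same $R_i$ as $y$, except that $R_{j+1}$ is lowered by $\eta\tau$ if $j<D$.}

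Apply (a) in phase $j^+$ for time $\tau$, then (b), then (a) in phase $j^-$ for time $\tau$. The vectors stay sorted because $(1+\eta)\tau\le(3-\eta)\tau$. If $j=1$ we have reached $y'$. If $j\ge2$, then (c) takes us to a sorted vector with the same sum and the same $R_i$ as $y'$, except that $R_j=\eta\tau$. From there, apply the statement for $j-1$ repeatedly, each time for one third of the current $R_j$. Each application multiplies $R_j$ by $1-\eta/3$ and preserves the sum and the other $R_i$. These vectors converge to $y'$, which completes the induction.

For $j=D$, $y=0$ and $\tau=1$ we obtain $0\leadsto0$, by words that begin with $\lfloor\Lambda\rfloor$ letters $A_{D^+}$. So there are products of degree at least $\lfloor\Lambda\rfloor$ and norm at most $e^{\gamma\Lambda}$. Hence $\lsr(\cF^\eta)\le e^\gamma$ for every $\gamma>0$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
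For $0<\eta\le1$ we have $\lsr(\cF^\eta)\ge1$. If $T=\eta^{-D}$ and $\eps=e^{-T}$, then $\log\lsr(\cF^\eta_\eps)\ge c_d\,\eta$, where $c_d>0$ depends only on $d$.
\end{lemma}

\begin{proof}
All implied constants depend only on $d$. Fix a word of length $\ell$. Define $\hat M_j$ by $(\hat M_jy)_c=\max\{y_{c'}:M_j(c,c')=1\}$. Then $\hat M_jy\ge y$ is sorted and $M_j\exp y\ge\exp(\hat M_jy)$.

Start from $x^0=0$. To obtain $x^t$, apply the factors of the $t$-th letter to $x^{t-1}$ in logarithmic coordinates, with $\hat M_j$ in place of $M_j$. Then raise every coordinate to at least $\max x^{t-1}-T$. The corresponding product $P$ in $\cF^\eta_\eps$ satisfies $P\one\ge\exp x^\ell$. The coordinates of each $x^t$ differ by at most $T+3$.

\emph{Moves and prices.} Represent the vector $\Pi_qy$ by the state $(q,y)$. Record the state after each application of some $\hat M_j$, of $\operatorname{diag}(\exp v^q)$, and of a complete letter $S_j$ or $S_j'$. The first state has $y=0$, and consecutive states are related by one of three moves.
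\begin{itemize}
\item A \emph{drift} $(q,y)\to(q,y+v^q)$, with $y$ sorted and $R_1(y)\le T+3$.
\item A \emph{switch} $(j^+,y)\to(j^-,y+\one)$ or $(j^-,y)\to((j-1)^+,y+\one)$, with $y$ sorted. In the second case $R_{j-1}(y)=0$.
\item A \emph{raise} $(q,y)\to(q',y')$ with $\Pi_{q'}y'\ge\Pi_qy$. If $q\ne q'$, then $y$ and $y'$ are both sorted.
\end{itemize}
Each letter contributes exactly one drift or switch. The \emph{price} $p$ of a move is the increase of the coordinate sum. It is $0$ for a drift, $d$ for a switch, and nonnegative for a raise. If $\cP$ is the total price, then
\begin{equation}\label{eq:price}
\log\|P\|\ge\cP/d\ge0.
\end{equation}
If the raising to $\max x^{t-1}-T$ is omitted, \eqref{eq:price} holds for the unperturbed product. This proves $\lsr(\cF^\eta)\ge1$.

In a raise we have $\|y'-y\|\le p$, because sorting does not increase distances in the maximum norm. Moreover, two coordinates that are listed in opposite orders for $q$ and $q'$ differ by at most $p$, both in $\Pi_qy$ and in $\Pi_{q'}y'$. Let $q\ne q'$, and let $i$ be the larger of the two levels. The lists then show that both $y$ and $y'$ satisfy
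\begin{equation}\label{eq:wall}
\begin{aligned}
R_i&\le p&&\text{if the levels differ, or both equal }1,\\
R_i-R_1&\le p&&\text{if both levels equal }i\ge2.
\end{aligned}
\end{equation}
Indeed, when the levels differ, coordinate $i$ is the first of $0,\dots,i$ in one list and the last in the other. When they agree, we use the coordinates $0,1$ if $i=1$, and $0,i-1$ if $i\ge2$.

\emph{Counting the drifts.} Call a function $f(q,y)$ \emph{admissible} if $|f|=O(T)$ on the states that occur, and if $f$ increases by at most $O(p)$ in each raise or switch of price $p$. By telescoping, the net decrease of an admissible function over all drifts is at most $O(\cP+T)$. Let $n_j^\pm$ be the number of drifts in phase $j^\pm$. We use four kinds of admissible functions.

(1) The functions $\pm R_1$ are admissible, so
\[
\Bigl|\sum_jn_j^+-\sum_jn_j^-\Bigr|=O(\cP+T).
\]

(2) For $j\ge2$, let $Z_j=R_j$ in phases of level less than $j$, and $Z_j=R_j-R_1$ in the others. Whenever the level changes we have $0\le R_1\le p$, by \eqref{eq:wall} or by the definition of a switch. So $\pm Z_j$ are admissible. A drift increases $Z_j$ by $\eta$ in phase $j^+$, decreases it by $\eta$ in phase $(j-1)^+$, and preserves it otherwise. Hence
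\[
\eta\,|n_j^+-n_{j-1}^+|=O(\cP+T).
\]

(3) Set $\theta_D=T+4$ and $\theta_{j-1}=\eta\theta_j+2$. Call a drift in phase $j^+$ \emph{high} if it starts with $R_1>\theta_j-1$, and let $m_j$ be the number of these. Then $m_D=0$. For $j\ge2$ define
\[
f_j=\begin{cases}\max\{0,\ Z_j-\eta\min\{R_1,\theta_j\}\}&\text{in phase }j^+,\\ \max\{0,\ Z_j-\eta\theta_j\}&\text{in the other phases.}\end{cases}
\]
On leaving $j^+$, the change of formula cannot increase $f_j$. On entering $j^+$ we have $R_1\ge0$ and $Z_j\le p$, by \eqref{eq:wall} for a raise and because $R_j=0$ for a switch. Since $R_1$ and $Z_j$ change by $O(p)$ in all raises and switches, $f_j$ is admissible.

A drift in phase $j^+$ preserves $f_j$ unless it is high, in which case it increases $f_j$ by at most $\eta$. No other drift increases $f_j$. A high drift in phase $(j-1)^+$ starts with $Z_j=R_j\ge R_1>\eta\theta_j+1$, so it decreases $f_j$ by $\eta$. Therefore $\eta m_{j-1}\le\eta m_j+O(\cP+T)$, and by induction
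\[
\eta\,m_1=O(\cP+T).
\]

(4) Let $f=-\eta\min\{R_1,\theta_1\}$ in phase $1^+$, and $f=0$ in the other phases. Since $T=\eta^{-D}$, we have $\eta\theta_1\le\eta^D(T+4)+2D=O(1)$. On leaving $1^+$, the function increases by $O(1)$ in a switch, whose price is $d$, and by at most $p$ in a raise, by \eqref{eq:wall}. On entering $1^+$ it does not increase. So $f$ is admissible. No drift increases it, and each drift in phase $1^+$ that is not high decreases it by $\eta$. Hence
\[
\eta\,(n_1^+-m_1)=O(\cP+T).
\]

By (3) and (4), $\eta n_1^+=O(\cP+T)$. By (2) and (1), the same bound holds for all $\eta n_j^\pm$. There are at most $\cP$ switches, so $\eta\ell=O(\cP+T)$. Together with \eqref{eq:price} this gives $\log\|P\|\ge c_d\,\eta\ell-T$ for every word of length $\ell$, and we let $\ell\to\infty$.
\end{proof}

\subsection{Fixed families}

Define families $\cG^h$ of $h+1$ matrices of size $2h$ recursively. The family $\cG^0$ consists of the empty matrix. For $h\ge1$, the family $\cG^h$ acts on $(z,a,b)\in\R^{2h-2}\times\R\times\R$ and consists of the maps
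\begin{align*}
X'(z,a,b)&=\bigl(2Xz,\ 2(a+\one^Tz),\ b/2\bigr),\qquad X\in\cG^{h-1},\\
S(z,a,b)&=2\bigl(b\one,\ b,\ a+\one^Tz\bigr).
\end{align*}
In particular, $\cG^1$ is the pair \eqref{eq:pair}.

\begin{theorem}\label{thm:fixed}
For every $h\ge1$ we have $\lsr(\cG^h)=1$, and there is $c>0$, depending only on $h$, such that
\[
\log\lsr(\cG^h_\eps)\ge c\,\bigl(\log(1/\eps)\bigr)^{-1/h}\qquad\text{for all }0<\eps\le1/e.
\]
Moreover, for all large $n$, every $P\in\Sigma_k(\cG^h)$ with $1\le k\le n$ satisfies $\log\rho(P)^{1/k}\ge c\,n^{-1/h}$.
\end{theorem}

\begin{proof}
Define the \emph{weight} of a word $X_1,\dots,X_k$ as $w=1+\sum_{t=0}^k\one^TX_t\cdots X_1\one$. A \emph{round} in $\cG^h$ is a word $X_1',\dots,X_k',S$ with $k\ge0$. If $X_1,\dots,X_k$ has weight $w$ in $\cG^{h-1}$, then the round maps $(a\one,a,b)$ to $(a'\one,a',b')$, where
\begin{equation}\label{eq:round}
a'=2^{1-k}b,\qquad b'=2^{k+1}w\,a,\qquad a'b'=4w\,ab.
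\end{equation}
Any word becomes a sequence of rounds after appending $S$, so $\lsr(\cG^h)\ge1$. Two equal rounds map $\one$ to $4w\one$, so $\lsr(\cG^h)\le(4w)^{1/(2k+2)}$. For $h=1$ we have $w=1$. For $h\ge2$ we have $\lsr(\cG^{h-1})=1$ by induction, so for each $\gamma>0$ the prefixes of some periodic word have $w=O(e^{\gamma k})$. Letting $k\to\infty$ and then $\gamma\to0$ gives $\lsr(\cG^h)=1$.

Next we show that there is $\gamma_h>0$ such that every word of length $k$ and weight $w$ in $\cG^h$ satisfies
\begin{equation}\label{eq:weight}
\log_2(4w)\ge\gamma_h(k+1)^{h/(h+1)}.
\end{equation}
This is clear for $h=0$. For $h\ge1$, append $S$ and split the word into rounds with parameters $k_i,w_i$, so that $\sum_i(k_i+1)=k+1$. Starting from $\one$, let $a_i,b_i$ be the values after the $i$-th round. They are all at most $2w$. Put $p=2\log_2(4w)$. By \eqref{eq:round}, $\sum_i\log_2(4w_i)\le p$. Also $b_{i-1}b_i\ge2^{k_i+1}a_{i-1}b_{i-1}\ge2^{k_i+1}$, so $k_i+1\le p$. By induction,
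\[
p\ge\gamma_{h-1}\sum_i(k_i+1)^{1-1/h}\ge\gamma_{h-1}(k+1)\,p^{-1/h},
\]
which proves \eqref{eq:weight}.

Now add $\eps J$ to each letter, where $\eps=e^{-T}$ and $T\ge1$. A round still maps $(a\one,a,b)$ to a vector $(a'\one,a',b')$, and $a'b'\ge4w\,ab$ by monotonicity. If $k<3T$, then \eqref{eq:weight} for $\cG^{h-1}$ shows that $\log_2(ab)$ increases by at least $\gamma_{h-1}(k+1)(4T)^{-1/h}$.

Suppose $k\ge3T$. The perturbation of the last letter gives $a'\ge\eps2^ka$, and that of the first letter gives $b'\ge\eps2^kb$. So $a'b'\ge\eps^24^kab\ge2^kab$.

In both cases a round of $k+1$ letters increases $\log(ab)$ by at least a constant times $(k+1)T^{-1/h}$. This proves the bound on $\lsr(\cG^h_\eps)$. The last assertion follows from Lemma~\ref{lem:transfer}, after decreasing $c$.
\end{proof}

\begin{remark}
If $\lsr(\cF)>0$ is attained as $\rho(P)^{1/k}$ by a product of degree $k$, then Theorem~\ref{thm:elsner} gives $\lsr(\cF_\eps)-\lsr(\cF)=O(\eps^{1/d})$. The families $\cG^h$ have no such product. Theorem~\ref{thm:fixed} therefore does not conflict with the experiments of \cite[Section 7.3]{GM24}, where such products were found.
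\end{remark}

\section{Conclusive remarks}\label{sec:conclusion}

We have shown that, over nonnegative $d\times d$ families with positive LSR and $\kappa\le\kappa_0$, for any fixed $\kappa_0\ge7+2\log d$, the worst-case error is $n^{-1/(d-1)+o(1)}$ for products of degree $n$. For regularization of relative size $\eps$ it is $(\log(1/\eps))^{-1/(d-1)+o(1)}$. Three points are not settled here.

\begin{itemize}
\item The upper and lower bounds differ by a logarithmic factor. For $d=2$ the factor $\log n$ in Theorem~\ref{thm:main} is necessary, as a single Jordan block shows. We do not know whether it is necessary for $d\ge3$, or whether the factor $\log T$ is necessary in Theorem~\ref{thm:pert}.
\item If the constant may depend arbitrarily on the family, the best exponent valid for all families in dimension $d=2h$ lies between $1/(d-1)$ and $2/d$. Our results determine it only for $d=2$.
\item Our constants grow as the smallest positive entry tends to zero. We do not know whether the exponent $1/(d-1)$ holds for the absolute error uniformly over all nonnegative families of norm at most one.
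\end{itemize}

\end{document}
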